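\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Optimal locality of neural and tensor network representations of chiral states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}

We determine how local a network that approximates a gapped free-fermion ground state on an $L\times L$ torus can be. Translationally invariant finite-range models obey a dichotomy: either the ground state is exactly a tensor network state of bounded bond dimension, or the optimal bond dimension is $\exp\Theta(\log^{1/3}L)$. Every chiral model is of the second kind. For Boltzmann machines, the optimal product of the connection range and the number of hidden units per site is then $\log^{1/3}L$, up to powers of $\log\log L$. Gaussian networks require $\log L$. Thus, the most local representations of a free chiral state are interacting.

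\end{abstract}

\section{Introduction}

A local ansatz for a quantum lattice system limits the information that passes between neighboring regions. In a projected entangled pair state (PEPS), the limit is set by the bond dimension $D$. In a Boltzmann machine \cite{CT17}, it is set by the number $h$ of hidden units per site and the range $R$ of the connections.

Chiral states test these limits, because translationally invariant Gaussian tensor networks cannot be both chiral and gapped \cite{DR15, WTSC13}. Huang and Moore \cite{HM21} approximated a chiral $p$-wave superconductor on an $L\times L$ torus by a Gaussian fermionic Boltzmann machine with $h=1$ and $R=O(\log L)$. The logarithm looks unavoidable, since correlations over a distance of order $\log L$ are still strong enough to affect the fidelity. Is it? What is the true minimum? For fidelity $1-1/\poly(L)$, we prove the following.
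\begin{itemize}
\item Every pure Gaussian state with exponentially decaying correlations has a PEPS approximation with $\log D=O(\log^{1/3}L)$. If the state is translationally invariant, it is also approximated by an ordinary Boltzmann machine with $R=O(\log^{1/3}L)$ and $h=\poly(\log\log L)$.
\item For a gapped, translationally invariant, finite-range quadratic Hamiltonian, either the ground state is exactly a PEPS with $D=O(1)$, or every approximation has $\log D=\Omega(\log^{1/3}L)$ and $hR=\Omega(\log^{1/3}L)$. A nonzero Chern number forces the second alternative.
\item In the second case, Gaussian machines need $hR=\Omega(\log L)$. The construction of Ref. \cite{HM21} is therefore optimal within its class.
\end{itemize}

To our knowledge, the best previous bound on the bond dimension was $D=\poly(L)$. This was posed as an open problem in Ref. \cite{HM21} and recently proved by Cirac and Trivedi \cite{CT26}; see Ref. \cite{OAI26} for general gapped spin systems. The first result reduces it to $L^{o(1)}$. The second shows that the first has the exact order in $\log D$. It also extends the no-go theorem of Dubail and Read \cite{DR15} to networks that are approximate, non-Gaussian, and not translationally invariant.

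The exponent has a simple interpretation. A pair of fermions at distance $\ell$ has amplitude $e^{-\Theta(\ell)}$. An $\ell\times\ell$ square can emit $\ell^2$ such pairs at once, with amplitude $e^{-\Theta(\ell^3)}$. This happens somewhere on the torus if $\ell^3\lesssim\log L$, and then $\ell^2$ bits must cross a boundary of length $4\ell$.

\section{Boltzmann machines}

We work on the torus $\mathbb Z_L^2$ with $L$ sufficiently large, and measure distances in the maximum norm. Each site carries $\nu=O(1)$ visible bits and at most $h$ hidden bits, where $h\ge1$. A \emph{network} of range $R\ge1$ defines the unnormalized state
\begin{equation} \label{net}
\langle s|\phi\rangle=\sum_{\text{hidden bits}}\prod_iF_i,
\end{equation}
where $s$ is the visible configuration, and each factor $F_i$ is a complex function of bits at mutual distance at most $R$. A factor without zeros is the exponential of a polynomial, so networks are higher-order Boltzmann machines \cite{Sej86} and their limits. We reserve the name \emph{Boltzmann machine} for the usual case of local fields and pairwise weights. A network is \emph{elementary} if each factor involves $O(1)$ bits and each bit enters $O(1)$ factors.

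The following facts are standard. Part (b) is the area law argument of Ref. \cite{DLD17}, and part (c) is the conversion in Ref. \cite{HM21}.

\begin{proposition} \label{basic}
(a) A network of range $O(1)$ is a PEPS with $\log D=O(h)$. For every $h\ge1$, a PEPS is a network with $h$ hidden bits per site and range $O(1+h^{-1}\log D)$.

(b) The Schmidt rank between an $\ell\times\ell$ square and its complement is at most $2^{w\ell}$, where $w=4(h+\nu)R$ for a network and $w=4\log_2D$ for a PEPS.

(c) The state of an elementary network is a limit of states of Boltzmann machines with the same range and $O(h)$ hidden units per site.
\end{proposition}

\begin{proof}
(a) For the first claim, copy the bits of each site along the bonds to all sites in range. For the second, cut the torus into rectangles with sides between $t$ and $2t$, and contract each into one factor. The $O(t\log D)$ bits on its upper and right bonds fit on its at least $t^2$ sites for some $t=O(1+h^{-1}\log D)$.

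(b) The square has at most $4R\ell$ sites within distance $R$ of its complement. Once their bits are fixed, Eq. (\ref{net}) factorizes. For a PEPS, fix the $4\ell$ boundary bonds.

(c) Up to normalization, any function of $m$ bits is a limit of restricted Boltzmann machines with at most $2^m$ hidden units, real weights, and complex fields \cite{LB08, HM21}. Apply this to each factor, and put the new units on the site of one of its bits.
\end{proof}

The fidelity of two states is $|\langle\phi|\psi\rangle|$ after normalization. Throughout, the target fidelity is $1-\delta$, and
\begin{equation}
e^{-\sqrt L}\le\delta\le1/2,\qquad r=\log^{1/3}(L/\delta).
\end{equation}
Constants in asymptotic notation may depend on the model, including its gap, but not on $L,\delta,h,R$.

\section{Gaussian states}

Let each site carry $\nu$ fermionic modes, or $2\nu$ flavors of Majorana operators $\gamma_u$ with $\gamma_u^2=1$. We order the indices $u$ by row, then by column, then by flavor, and call this the \emph{row order}. The visible bits are the occupation numbers, with the Jordan--Wigner signs of this order.

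Introduce Grassmann variables $\theta_u$. For a set $S$ of indices, let $\theta_S$ and $\gamma_S$ be the products in row order. For $f=\sum_Sf(S)\theta_S$, define
\begin{equation}
Q(f)=\sum_Sf(S)\gamma_S,\qquad|f|=\sum_S|f(S)|.
\end{equation}
The norm $|\cdot|$ is submultiplicative. By Wick's theorem, a Gaussian density matrix on $n$ modes with $\langle\gamma_u\gamma_v\rangle=\delta_{uv}+G_{uv}$ is \cite{Bra05}
\begin{equation} \label{rho}
\rho=2^{-n}Q(e^a),\qquad a=-\frac12\sum_{u,v}G_{uv}\theta_u\theta_v.
\end{equation}

We will approximate $\rho$ rather than the wave function. The pairing function of a chiral superconductor has a long tail, whereas $G$ decays exponentially. Moreover, Eq. (\ref{rho}) can be truncated without a cluster expansion or any assumption that $a$ is small. Let $T_k(x)=\sum_{m\le k}x^m/m!$.

\begin{lemma} \label{trunc}
Let $a=a_0+\sum_{i\ge1}a_i$, where all terms are quadratic and $|a_i|\le1$ for $i\ge1$. Then $f=e^{a_0}\prod_{i\ge1}T_{k_i}(a_i)$ satisfies
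\begin{equation}
\|2^{-n}Q(f)-\rho\|_1\le\exp\Big(e^2\sum_{i\ge1}|a_i|^{k_i+1}\Big)-1.
\end{equation}
\end{lemma}

\begin{proof}
Let $Z$ be the fermion parity operator. Checking on monomials gives
\begin{equation}
Q(\theta_ug)=\tfrac12\big(\gamma_uQ(g)+ZQ(g)Z\gamma_u\big).
\end{equation}
Hence multiplication by $\theta_u$ does not increase the trace norm, and $\|Q(g'g)\|_1\le|g'|\,\|Q(g)\|_1$ for all $g,g'$. Since even elements commute, $f=e^a\prod_i(1+\epsilon_i)$ with $\epsilon_i=e^{-a_i}(T_{k_i}(a_i)-e^{a_i})$. We have $|\epsilon_i|\le e^2|a_i|^{k_i+1}$. Take $g=e^a$ and $g'=\prod_i(1+\epsilon_i)-1$.
\end{proof}

Next we show that fermionic signs are cheap. Similar bookkeeping converts fermionic PEPS into ordinary PEPS \cite{KSVC10}. Consider objects on the sites of a rectangle. Each has a label from a set of bounded size, and objects on the same site have different labels, so that $O(1)$ bits per site specify which objects are present. An order of the objects is \emph{simple} if the comparison of any two is determined by their labels and the signs of their two coordinate differences. The row order and the analogous column order are simple. This remains true for a rectangle that wraps around the torus, if the labels record on which side of each seam a site lies.

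\begin{lemma} \label{sign}
The sign of the permutation between two simple orders is computed by an elementary network of range $1$ with $O(1)$ bits per site.
\end{lemma}

\begin{proof}
The signs of the coordinate differences divide the rectangle into nine regions around each site. For each label and each region, store at the site the parity of the number of such objects in the region. These bits are uniquely fixed by nearest-neighbor recursions, first for the half-lines and then for the quadrants. For each object, they determine the parity $p$ of the number of objects that precede it in the first order and follow it in the second. Give the object the factor $(-1)^p$.
\end{proof}

A \emph{layer} is a collection of blocks $I\times I'$, where $I$ and $I'$ each run over a family of disjoint cyclic intervals of $\mathbb Z_L$.

\begin{lemma} \label{glue}
Let $f=\prod_Bf_B$, where $B$ runs over the blocks of $T$ layers and $f_B$ is an even element in the variables of $B$. For any fixed basis state $|s'\rangle$,
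\begin{equation}
\langle s|Q(f)|s'\rangle=\sum_{S_1,\ldots,S_T}W(s,S_1,\ldots,S_T)\prod_{t=1}^T\ \prod_{B\text{ in layer }t}f_B(S_t\cap B),
\end{equation}
where $W$ is computed by an elementary network of range $1$ with $O(T)$ bits per site.
\end{lemma}

\begin{proof}
Only disjoint sets $S_t$ contribute, with $S_t$ contained in the blocks of layer $t$ and every $|S_t\cap B|$ even. If an ordered set is cut into cyclic intervals of even size, its monomial equals the product of the monomials of the intervals. Indeed, at most one interval wraps around, and the others can be commuted out.

Start from $\prod_B\theta_{S_t\cap B}$ and pass to column order in each block. By the observation above, the product over a band $\mathbb Z_L\times I'$ is now the monomial of that band in column order. Pass to row order in each band. The product over the bands is then $\theta_{S_t}$. Next merge the layers one at a time, storing the running union and checking disjointness. Lemma \ref{sign} supplies the sign in each step.

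It remains to multiply by $\langle s|\gamma_S|s'\rangle$, where $S=\bigcup_tS_t$. The operators on later sites act first, so every Jordan--Wigner string passes only through sites that are still in the fixed configuration $s'$. Thus, this matrix element is a product of on-site factors.
\end{proof}

\section{Tensor network states}

\begin{theorem} \label{peps}
Let $|\psi\rangle$ be a pure Gaussian state with $|G_{uv}|\le Ce^{-c\dist(u,v)}$ for constants $C,c>0$. There is a PEPS with $\log D=O(r)$ whose fidelity with $|\psi\rangle$ exceeds $1-\delta$.
\end{theorem}

\begin{proof}
The idea is to sort the pairs $(u,v)$ by length, and to keep at most $k\sim r^3/\ell$ pairs of length $\ell$ in each block of size $\ell$. Wherever their endpoints lie, these pairs can be routed with $O(\sqrt k)$ of them on each row and column.

\emph{Truncation.} Let $\ell_0$ be the power of two in $[r,2r)$, and let $K\ge16\nu$ be a large constant power of two. Set
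\begin{equation}
\ell_j=2^j\ell_0,\qquad k_j=2^{-j}K\ell_0^2,\qquad j=0,1,\ldots,J,
\end{equation}
where $k_J=1$. Then $J=O(\log r)$, $\ell_jk_j\ge Kr^3$, and $\ell_J=O(\sqrt L)$. At scale $j$, cut the torus into cells of side $\ell_j$, allowing smaller cells in the last row and column. Surround each cell by a square block $B$ of side $4\ell_j$ that contains its $\ell_j$-neighborhood, using the same offset for all cells. Along each axis, every block interval meets $O(1)$ others. Coloring the intervals therefore splits the blocks of one scale into $O(1)$ layers.

Assign to $B$ the ordered pairs $(u,v)$ with $u$ in its cell and $\ell_j/2<\dist(u,v)\le\ell_j$, omitting the lower limit if $j=0$. Let $a_B=\sum\alpha_{uv}\theta_u\theta_v$ be the corresponding part of $a$, and define
\begin{equation} \label{f}
f=\prod_Bf_B,\qquad f_B=T_{k_j}(a_B).
\end{equation}
For $j=0$, the block has at most $2k_0$ variables, so $f_B=e^{a_B}$. For $j\ge1$, we have $|a_B|\le e^{-c'\ell_j}$ with $c'>0$ independent of $K$, and hence $|a_B|^{k_j+1}\le(\delta/L)^{c'K}$. There are $O(L^2)$ blocks. The pairs longer than $\ell_J$ have total norm $O(L^4(\delta/L)^{cK})$, and Eq. (\ref{f}) truncates them at order zero. For large $K$, Lemma \ref{trunc} shows that $\tilde\rho=2^{-n}Q(f)$ satisfies $\|\tilde\rho-\rho\|_1\le\delta/2$, where $\rho=|\psi\rangle\langle\psi|$. Consequently,
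\begin{equation}
\sum_{s'}\big\|(\tilde\rho-\rho)|s'\rangle\big\|^2\le\frac{\delta^2}4=\frac{\delta^2}4\sum_{s'}\big\|\rho|s'\rangle\big\|^2.
\end{equation}
So for some $s'$, the vector $\rho|s'\rangle$ is a nonzero multiple of $|\psi\rangle$, and $|\phi\rangle=\tilde\rho|s'\rangle$ approximates it with relative error at most $\delta/2$. The fidelity is at least $\sqrt{1-\delta^2/4}>1-\delta$.

\emph{Routing.} By Lemma \ref{glue}, it suffices to build a network for $f_B(S)$. Write $\ell=\ell_j$ and $k=k_j$. The function $f_B(S)$ vanishes for $|S|>2k$, and otherwise equals the coefficient of $\theta_S$ in $e^{a_B}$.

Suppose $|S|\le2k$. Call a row of $B$ heavy if it contains more than $\sqrt k$ elements of $S$. There are at most $2\sqrt k$ heavy rows. Assign each element in a heavy row to its column, and every other element to its row. Each line $\lambda$, meaning a row or a column, then receives a set $S_\lambda$ with
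\begin{equation} \label{load}
|S_\lambda|\le4\nu\sqrt k.
\end{equation}
Counters with $O(\log\ell)$ bits per site check that $|S|\le2k$ and tell each site whether its row is heavy.

Set $\theta_u=0$ for $u\notin S$, and group the terms of $a_B$ by the lines to which $u$ and $v$ are assigned. Expanding the exponential of each group gives
\begin{equation} \label{cross}
f_B(S)\theta_S=\sum_{\{U,V\}}\prod_{\lambda,\mu}c(U_{\lambda\mu},V_{\lambda\mu})\,\theta_{U_{\lambda\mu}}\theta_{V_{\lambda\mu}},\qquad c(U,V)=(-1)^{\binom{|U|}2}\det(\alpha_{uv})_{u\in U,v\in V}.
\end{equation}
Here $U_{\lambda\mu}\subseteq S_\lambda$ and $V_{\lambda\mu}\subseteq S_\mu$ have equal size. The sum is over all families such that, for each $\lambda$, the sets $U_{\lambda\mu}$ and $V_{\mu\lambda}$ together partition $S_\lambda$ as $\mu$ varies.

Let $[\lambda]\in\{1,\ldots,4\ell\}$ be the number of the line $\lambda$. Store $U_{\lambda\mu}$ and $V_{\lambda\mu}$ at the site in row $[\lambda]$ and column $[\mu]$, and put the factor $c(U_{\lambda\mu},V_{\lambda\mu})$ there. Each site receives four such pairs. Accumulate $U_\lambda=\bigcup_\mu U_{\lambda\mu}$ along row $[\lambda]$, and $V_\lambda=\bigcup_\mu V_{\mu\lambda}$ along column $[\lambda]$. Each step stores the running union, checks disjointness, and supplies the sign for multiplying the two monomials. Copy $(U_\lambda,V_\lambda)$ to all sites of row $[\lambda]$ and column $[\lambda]$. This cross is connected and contains $\lambda$, so the sites of $\lambda$ can check locally that $U_\lambda$ and $V_\lambda$ partition $S_\lambda$.

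Two reorderings are still unaccounted for:
\begin{equation}
\prod_{\lambda,\mu}\theta_{U_{\lambda\mu}}\theta_{V_{\lambda\mu}}\to\Big(\prod_\lambda\prod_\mu\theta_{U_{\lambda\mu}}\Big)\Big(\prod_\mu\prod_\lambda\theta_{V_{\lambda\mu}}\Big),\qquad\prod_\lambda\theta_{U_\lambda}\prod_\lambda\theta_{V_\lambda}\to\theta_S.
\end{equation}
List the rows before the columns. Then both are permutations between simple orders, and Lemma \ref{sign} applies. In the first, the objects are the monomials of odd degree, at the sites where they are stored. In the second, they are the elements of $S$, with labels that also record membership in a $U$ or a $V$, and assignment to a row or a column.

\emph{Counting.} The allowed hidden configurations correspond one to one to the terms of Eq. (\ref{cross}), so we have a network of range $1$ for $f_B(S)$. Each site stores $O(1)$ subsets of the $8\nu\ell$ indices on a line, of size bounded by Eq. (\ref{load}). The number of bits needed for such a subset is
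\begin{equation}
\bigg\lceil\log_2\sum_{i\le4\nu\sqrt k}\binom{8\nu\ell}i\bigg\rceil=O\big(\sqrt k\log(2+\ell/\sqrt k)\big)=O\big((j+1)2^{-j/2}r\big).
\end{equation}
The sum over $j$ is $O(r)$. Counters and signs add $O(\log^2r)$ bits per site. Proposition \ref{basic}(a) completes the proof.
\end{proof}

\section{Neural network states}

By Theorem \ref{peps} and Proposition \ref{basic}(a), a higher-order machine with one hidden unit per site needs only range $O(r)$. Its factors are large, however, and the general conversion of Ref. \cite{HM21} would turn the PEPS into a Boltzmann machine with $e^{O(r)}$ hidden units per site. Translational invariance allows an exponential improvement.

\begin{theorem} \label{bm}
Suppose in addition that $G$ is translationally invariant. For every integer $R\ge1$, fidelity $1-\delta$ is achieved by a Boltzmann machine with real weights, complex fields, range at most $R$, and
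\begin{equation} \label{h}
h=O\big(R^{-1}r\log^3r+\log^5r\big).
\end{equation}
\end{theorem}

\begin{proof}
We keep $f$ and $s'$, and construct an elementary network for $f_B(S)$. Lemma \ref{glue} and Proposition \ref{basic}(c) then give the result. The starting point is
\begin{equation} \label{list}
f_B=\sum_{m=0}^k\frac1{m!}\sum_{(u_1,v_1),\ldots,(u_m,v_m)}\alpha_{u_1v_1}\cdots\alpha_{u_mv_m}\theta_{u_1}\theta_{v_1}\cdots\theta_{u_m}\theta_{v_m},
\end{equation}
where the pairs are those assigned to $B$. Since $\ell,k\le\poly(r)$, positions in $B$ and counters take $O(\log r)$ bits. A Boolean circuit with bounded fan-in and fan-out is an elementary network: each gate is a factor that forces its output, and rejection is a factor zero. Batcher's network \cite{Bat68} sorts $N$ words with $O(N\log^2N)$ comparisons, which here costs $O(N\log^3r)$ gates.

\emph{The list.} Hidden bits hold $k$ slots, each containing a pair or a unique blank symbol. A circuit checks that the pairs are assigned to $B$ and that the blanks come last. Slot $i$ contributes a factor $1/i$ if it is not blank. The circuit also sorts the endpoints into row order, with a factor $-1$ for each exchange.

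\emph{The weights.} For an assigned pair, $\alpha_{uv}$ depends only on its \emph{type}, which consists of the displacement and the two flavors. Allocate the types with displacement $d\in[-\ell,\ell]^2$ to the site $(2\ell,2\ell)+d$ of the block. Each site holds a \emph{record} of $O(1)$ hidden counters. They state how often each of its indices occurs as an endpoint in the list, and how often each of its types occurs. The endpoint counters must equal the bits of $S$, which in particular excludes repeated endpoints. If a type has coefficient $\alpha$, the $i$th binary digit of its counter contributes $\alpha^{2^i}$ when it is set. Provided the records are correct, the factors multiply to the contribution of the list to $f_B(S)$ in Eq. (\ref{list}).

\emph{Checking the records.} At most $3k$ correct records are nonzero. Divide the block recursively into quadrants. A square of side $q$ outputs its nonzero records, tagged with their positions, sorted, and padded to length $\min(q^2,3k)$. It obtains them by sorting the outputs of its quadrants, and it rejects on overflow. The output for the whole block is compared with the records implied by the list. These are computed by emitting three items for each pair, sorting by site, adding up runs, and sorting again. Thus, for given $S$, each list with endpoint set $S$ and no repetitions has exactly one accepted configuration of the other hidden bits, and other lists have none.

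We count the slots and their circuits as part of the largest square. Since $k=O(\ell^2)$, the circuit of a square of side $q$ has at most
\begin{equation}
N_q=O\big(\min(q^2,k)\log^3r\big)
\end{equation}
gates.

\emph{Layout.} Place these gates in their square by filling its cyclic diagonals one after another. Each site receives at most $\lceil N_q/q^2\rceil$ gates, and each row or column at most $\lceil N_q/q\rceil$. Route every wire, including those from the quadrants, along the row of its source and then the column of its target. Each line of the square is used by $O(1+N_q/q)$ wires. Number the wires on a line, and give the $i$th a copy of its bit at each position congruent to $i$ modulo $R$ that it passes. Add a copy at the target. Consecutive bits on a wire are then at distance at most $R$, also around the corner. This square costs
\begin{equation}
O\big((1+R^{-1}\min(q,k/q))\log^3r\big)
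\end{equation}
bits per site. There are $O(\log r)$ values of each of $q$ and $j$. Since $q$ runs over powers of two, $\sum_q\min(q,k_j/q)=O(\sqrt{k_j})$. Finally, $\sum_j\sqrt{k_j}=O(r)$, which gives Eq. (\ref{h}).
\end{proof}

\section{Chiral topological states}

Consider a translationally invariant finite-range Hamiltonian $H=\frac14\sum_{u,v}M_{uv}\gamma_u\gamma_v$, where $M$ is Hermitian and antisymmetric. Its symbol $M(z)$ is a matrix of Laurent polynomials in $z=(e^{ik_x},e^{ik_y})\in\mathbb T^2$. We assume a gap, so that $M(z)$ is invertible on $\mathbb T^2$. The ground state $|\psi\rangle$ is Gaussian, and $G$ has the symbol $G(z)=\sgn M(z)$. This function is holomorphic near $\mathbb T^2$. Hence $G_{uv}$ decays exponentially, uniformly in $L$, and Theorems \ref{peps} and \ref{bm} apply. The model is \emph{chiral} if the range of $(1+G(z))/2$ has nonzero Chern number.

Everything depends on whether $G(z)$ is a rational function. If it is not, we use the principle that a multivalued analytic function cannot be approximated too rapidly by rational functions, which goes back to Gonchar \cite{Gon72}.

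\begin{lemma} \label{sv}
Suppose that $G(z)$ is not rational. For an $\ell\times\ell$ square $X$ with $\ell\le\sqrt L$, the off-diagonal block $G_{X^cX}$ has at least $\ell^2$ singular values that are at least $e^{-O(\ell)}$.
\end{lemma}

\begin{proof}
Let $\mathcal U$ be $(\mathbb C\setminus\{0\})^2$ with the algebraic curve removed on which distinct eigenvalues of $M(z)$ merge. The spectral projections of $M(z)$ are algebraic functions that continue analytically along every path in $\mathcal U$. Near a point $z_0\in\mathbb T^2\cap\mathcal U$, the function $G$ is a signed sum of them, so it continues too. An algebraic function that is holomorphic and single-valued on $\mathcal U$ is rational. (Multiplied by the leading coefficient of its equation, it is locally bounded and has polynomial growth, so it is a polynomial.) Therefore some entry $g=G_{\alpha\beta}$ returns as a different germ $\tilde g$ along some loop based at $z_0$.

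First work on the infinite lattice. A unit vector supported on flavor $\beta$ in $X$ is a polynomial $p(z)$ of degree less than $\ell$ in each variable. The flavor-$\alpha$ component of its image under $G_{X^cX}$ is
\begin{equation}
F=gp-p',
\end{equation}
where $p'$ is a polynomial with the same degree bound and norm at most $1$. Let $\epsilon\le1$ be the norm of $F$ in $L^2(\mathbb T^2)$. We claim that $\epsilon\ge e^{-O(\ell)}$.

On a fixed complex neighborhood of $\mathbb T^2$, we have $|F|\le e^{O(\ell)}$. The Fourier coefficient of $F$ at $m\in\mathbb Z^2$ is thus bounded both by $\epsilon$ and by $e^{O(\ell)-c|m|}$. Taking the geometric mean and summing gives $|F|\le\epsilon^{1/2}e^{O(\ell)}$ on a smaller fixed neighborhood.

Cover the loop by a fixed chain of balls of small radius $\tau$, with consecutive centers at most $\tau$ apart, such that the continuations of $g$ are holomorphic and bounded on the concentric balls of radius $4\tau$. On these larger balls, the continuations of $F$ are bounded by $e^{O(\ell)}$. Hadamard's three-circle theorem, applied on complex lines through a center, gives
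\begin{equation}
\sup_{\text{radius }2\tau}|F|\le\Big(\sup_{\text{radius }\tau}|F|\ \sup_{\text{radius }4\tau}|F|\Big)^{1/2}.
\end{equation}
Each step along the chain therefore halves the exponent of $\epsilon$. Back at $z_0$, we find $|\tilde gp-p'|\le\epsilon^\kappa e^{O(\ell)}$ with a constant $\kappa>0$. Subtracting $gp-p'$ gives $|(\tilde g-g)p|\le\epsilon^\kappa e^{O(\ell)}$. Hence $|p|\le\epsilon^\kappa e^{O(\ell)}$ on a fixed smaller ball where $\tilde g-g$ is bounded away from zero. As $p$ has degree $O(\ell)$, Cauchy's estimates for its Taylor coefficients extend this bound to $\mathbb T^2$ at the cost of another factor $e^{O(\ell)}$. Since $p$ has norm $1$, the claim follows.

Passing to the torus changes the norm of the image by $e^{-\Omega(L)}$, which is negligible for $\ell\le\sqrt L$. The vectors $p$ form a space of dimension $\ell^2$, so the min-max principle proves the lemma.
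\end{proof}

\begin{theorem} \label{main}
If $G(z)$ is rational, the model is not chiral, and $|\psi\rangle$ is exactly a PEPS with $D=O(1)$. Otherwise, the following hold for approximations with fidelity at least $1-\delta$.
\begin{enumerate}
\item[(i)] The minimum bond dimension of a PEPS is $e^{\Theta(r)}$.
\item[(ii)] The minimum range of a network with $h$ hidden bits per site is $\Theta(1+r/h)$.
\item[(iii)] Every Boltzmann machine has $hR=\Omega(r)$. For every integer $R\le r$, there is one with $hR=O(r\log^5r)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The non-rational case.} The upper bounds follow from Theorems \ref{peps} and \ref{bm} and Proposition \ref{basic}(a). For the lower bounds, let $|\phi\rangle$ be any normalized state obeying the rank bound $2^{w\ell}$ of Proposition \ref{basic}(b). We show that fidelity $1-\delta$ requires $w=\Omega(r)$. Set $\ell=\lceil2w\rceil+4$. We may assume $\ell\le\sqrt L$.

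Let $X$ be an $\ell\times\ell$ square that does not wrap around the torus. In a suitable basis of modes, the reduced state $\rho_X$ of $|\psi\rangle$ is a product of single-mode states with eigenvalues $(1\pm\lambda_i)/2$, where $\pm\lambda_i$ are the eigenvalues of $G_{XX}$. Since $G^2=1$, the singular values of $G_{X^cX}$ are $\sqrt{1-\lambda_i^2}$, each occurring twice. By Lemma \ref{sv}, at least $\ell^2/2$ modes have both eigenvalues at least $e^{-O(\ell)}$. Every other mode has an eigenvalue at least $1/2$. Hence $\rho_X$ has at least $2^{\ell^2/2}$ eigenvalues that are at least $e^{-C\ell^3}$, for a constant $C$.

Now reorder the fermionic modes so that those of $X$ come first. Once the parities of the $\ell$ rows of $X$ are fixed, the resulting sign depends only on the configuration outside $X$. The Schmidt rank of $|\phi\rangle$ thus grows by a factor of at most $2^\ell$. Let $\Pi_X$ project onto the span of its Schmidt vectors in $X$ and their images under the parity of $X$. This is an even operator on $X$, it fixes $|\phi\rangle$, and its rank is at most $2^{w\ell+\ell+1}<2^{\ell^2/2}$. Therefore
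\begin{equation} \label{one}
|\langle\phi|\psi\rangle|^2\le\langle\psi|\Pi_X|\psi\rangle\le1-e^{-C\ell^3}.
\end{equation}

Take $\Omega(L)$ such squares $X_i$ at mutual distance at least $\sqrt L$. Apply Lemma \ref{trunc} to the reduced state of $|\psi\rangle$ on their union, truncating the pairs between different squares at order zero. This state is within $e^{-\Omega(\sqrt L)}$ of the product of the $\rho_{X_i}$ in trace norm. The projections $\Pi_{X_i}$ commute, and their product fixes $|\phi\rangle$, so
\begin{equation} \label{many}
|\langle\phi|\psi\rangle|^2\le\big(1-e^{-C\ell^3}\big)^{\Omega(L)}+e^{-\Omega(\sqrt L)}.
\end{equation}
For fidelity at least $1-\delta\ge1/2$, Eq. (\ref{one}) gives $C\ell^3\ge\log(1/2\delta)$, and Eq. (\ref{many}) gives $C\ell^3\ge\log L-O(1)$. Thus $\ell=\Omega(r)$ and $w=\Omega(r)$.

\emph{The rational case.} This part is essentially known \cite{KSVC10, DR15}, and we include it for completeness. Polynomials in two variables with no common factor have finitely many common zeros, whereas a holomorphic function of two variables has no isolated zeros. Write $G=N/q$, where the polynomial $q$ and the polynomial entries of $N$ have no common factor. Near $\mathbb T^2$, every zero of $q$ is a zero of $N=qG$. Hence $q$ has no zeros on $\mathbb T^2$.

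Similarly, let $P$ be the top nonzero exterior power of $(1+G)/2$, a rational projection of rank one. Rescale a nonzero column of $P$ to a polynomial vector whose entries have no common factor. Near any point of $\mathbb T^2$, this vector is a holomorphic function times a nonvanishing column of $P$, so it cannot vanish at that point. It trivializes the determinant bundle, and the Chern number is zero.

Finally, regard $q$ and $N$ as finite-range convolutions on the torus, where $q$ is invertible. With auxiliary Grassmann variables $\bar\eta_u,\eta_u$,
\begin{equation}
e^a\propto\int\mathrm d\bar\eta\,\mathrm d\eta\,\exp\big(-\bar\eta^Tq\eta+\bar\eta^T\theta-\tfrac12\theta^TN\eta\big).
\end{equation}
The integrand is a product of even elements on blocks of bounded size, which form $O(1)$ layers. Follow the proof of Lemma \ref{glue}, treating $\bar\eta,\eta$ as extra flavors. The integral selects the monomials that contain all auxiliary variables. This is an on-site condition, and it produces only a constant sign because each site has an even number of them. Choosing $s'$ with $\langle\psi|s'\rangle\ne0$, we obtain a network for $\rho|s'\rangle\propto|\psi\rangle$ with $h,R=O(1)$. By Proposition \ref{basic}(a), it is a PEPS with $D=O(1)$.
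\end{proof}

The failure below the threshold is severe. By Eq. (\ref{many}), if $\log D$ or $hR$ is at most a sufficiently small multiple of $\log^{1/3}L$, the fidelity is $e^{-\Omega(\sqrt L)}$.

As an example, take the $p$-wave superconductor of Ref. \cite{HM21} with chemical potential $\mu$. Here $M(z)^2$ is a constant multiple of the scalar
\begin{equation} \label{disp}
\sin^2k_x+\sin^2k_y+(\cos k_x+\cos k_y-\mu)^2.
\end{equation}
The model is gapped for $\mu\ne0,\pm2$ and chiral for $0<|\mu|<2$. For any gapped $\mu$ and generic $k_y$, expression (\ref{disp}) has the form $b_0+b_1(e^{ik_x}+e^{-ik_x})$ with $b_0>2|b_1|>0$. Its complex zeros are simple, so neither its square root nor $G(z)$ is rational.

\begin{corollary}
For the $p$-wave superconductor with $\mu\ne0,\pm2$ and any target fidelity between $1/2$ and $1-1/\poly(L)$, the minimum bond dimension is $\exp\Theta(\log^{1/3}L)$, and the minimum of $hR$ over Boltzmann machines is $(\log L)^{1/3+o(1)}$.
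\end{corollary}

Thus chirality guarantees this cost, but a trivial superconductor can have the same cost.

We now return to the Gaussian machines of Ref. \cite{HM21}. Their units are Grassmann variables $\xi_j$, with the visible ones identified with creation operators. The state is obtained by integrating $\exp(-\sum_{j,k}w_{jk}\xi_j\xi_k)$ over the hidden variables and acting on the vacuum.

\begin{proposition} \label{gauss}
If $G(z)$ is not rational, a Gaussian machine with fidelity $1-L^{-\Omega(1)}$ has $hR=\Omega(\log L)$.
\end{proposition}

\begin{proof}
The couplings that leave an $\ell\times\ell$ square $X$ involve $O(hR\ell)$ variables in $X$. Expanding their exponential in these variables bounds the fermionic Schmidt rank by $2^{O(hR\ell)}$. The state is Gaussian, with some correlation matrix $G'$, so its Schmidt rank is $2^{\operatorname{rank}(G'_{X^cX})/2}$. For a suitable $\ell=O(hR)$, the rank of $G'_{X^cX}$ is therefore less than $\ell^2$. We may assume $\ell\le\sqrt L$, and Lemma \ref{sv} gives $\|G-G'\|\ge e^{-O(hR)}$. On the other hand, matrix elements of $G$ and $G'$ between unit vectors are expectation values of operators of norm $O(1)$. Hence $\|G-G'\|$ is at most a constant times the trace distance of the states, which is $L^{-\Omega(1)}$.
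\end{proof}

Our results concern representation, and they give no efficient way to contract or train the networks. We do not know whether the factors of $\log r$ in Theorem \ref{bm} can be removed, or whether the networks can be made translationally invariant at the same cost. It is also open whether the exponent $1/3$ governs all gapped chiral states with interactions.

\section*{Notes}

Several ingredients have precedents beyond those cited above. Truncating an exponential and compressing the sparse virtual configurations is the method of Ref. \cite{MSVC15} for thermal states. Blockwise polynomial approximation gives subpolynomial bond dimension for thermal states in one dimension \cite{KAA21}, where subpolynomial bounds for gapped ground states are also known \cite{AKLV13}. The hierarchy of squares in Theorem \ref{bm} is a fat-tree \cite{Lei85}. Franco-Rubio and Cirac \cite{FC22} separated Gaussian from general matrix product states at criticality, and Proposition \ref{gauss} uses the same kind of rank constraint. The expressivity of Gaussian networks in two dimensions is studied in Ref. \cite{TMD26}. Nonlocal Boltzmann machines for Laughlin states were constructed in Refs. \cite{GPA+18, KPB18}.

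\begin{thebibliography}{99}

\bibitem{CT17} G. Carleo and M. Troyer. Solving the quantum many-body problem with artificial neural networks. \emph{Science} 355, 602, 2017.

\bibitem{DR15} J. Dubail and N. Read. Tensor network trial states for chiral topological phases in two dimensions and a no-go theorem in any dimension. \emph{Phys. Rev. B} 92, 205307, 2015.

\bibitem{WTSC13} T. B. Wahl, H.-H. Tu, N. Schuch, and J. I. Cirac. Projected entangled-pair states can describe chiral topological states. \emph{Phys. Rev. Lett.} 111, 236805, 2013.

\bibitem{HM21} Y. Huang and J. E. Moore. Neural network representation of tensor network and chiral states. \emph{Phys. Rev. Lett.} 127, 170601, 2021. arXiv:1701.06246.

\bibitem{CT26} I. Cirac and R. Trivedi. Efficient representations by PEPS: critical free-fermion and chiral topological states. arXiv:2611.17936.

\bibitem{OAI26} OpenAI. Polynomial PEPS approximation of gapped square-grid ground states. Preprint, github.com/openai/math, 2026.

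\bibitem{Sej86} T. J. Sejnowski. Higher-order Boltzmann machines. \emph{AIP Conf. Proc.} 151, 398, 1986.

\bibitem{DLD17} D.-L. Deng, X. Li, and S. Das Sarma. Quantum entanglement in neural network states. \emph{Phys. Rev. X} 7, 021021, 2017.

\bibitem{LB08} N. Le Roux and Y. Bengio. Representational power of restricted Boltzmann machines and deep belief networks. \emph{Neural Comput.} 20, 1631, 2008.

\bibitem{Bra05} S. Bravyi. Lagrangian representation for fermionic linear optics. \emph{Quantum Inf. Comput.} 5, 216, 2005.

\bibitem{KSVC10} C. V. Kraus, N. Schuch, F. Verstraete, and J. I. Cirac. Fermionic projected entangled pair states. \emph{Phys. Rev. A} 81, 052338, 2010.

\bibitem{Bat68} K. E. Batcher. Sorting networks and their applications. \emph{AFIPS Spring Joint Computer Conference}, 307, 1968.

\bibitem{Gon72} A. A. Gonchar. A local condition of single-valuedness of analytic functions. \emph{Math. USSR-Sb.} 18, 151, 1972.

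\bibitem{MSVC15} A. Molnar, N. Schuch, F. Verstraete, and J. I. Cirac. Approximating Gibbs states of local Hamiltonians efficiently with projected entangled pair states. \emph{Phys. Rev. B} 91, 045138, 2015.

\bibitem{KAA21} T. Kuwahara, \'A. M. Alhambra, and A. Anshu. Improved thermal area law and quasilinear time algorithm for quantum Gibbs states. \emph{Phys. Rev. X} 11, 011047, 2021.

\bibitem{AKLV13} I. Arad, A. Kitaev, Z. Landau, and U. Vazirani. An area law and sub-exponential algorithm for 1D systems. arXiv:1301.1162.

\bibitem{Lei85} C. E. Leiserson. Fat-trees: universal networks for hardware-efficient supercomputing. \emph{IEEE Trans. Comput.} C-34, 892, 1985.

\bibitem{FC22} A. Franco-Rubio and J. I. Cirac. Gaussian matrix product states cannot efficiently approximate critical systems. \emph{Phys. Rev. B} 106, 235136, 2022.

\bibitem{TMD26} P. M. Tam, W. Musk, and Z. Dai. Expressivity of two-dimensional Gaussian fermion tensor network states. arXiv:2611.23227.

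\bibitem{GPA+18} I. Glasser, N. Pancotti, M. August, I. D. Rodriguez, and J. I. Cirac. Neural-network quantum states, string-bond states, and chiral topological states. \emph{Phys. Rev. X} 8, 011006, 2018.

\bibitem{KPB18} R. Kaubruegger, L. Pastori, and J. C. Budich. Chiral topological phases from artificial neural networks. \emph{Phys. Rev. B} 97, 195136, 2018.

\end{thebibliography}

\end{document}
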